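\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\hP}{\hat{P}}

\begin{document}
\begin{frontmatter}

\title{Social optimum of monotone finite mean field games: a short proof of
existence and uniqueness, and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of a corrected form of the existence and uniqueness
result of Niu, Huang, Ren, Yao and Zhang for the social optimum of finite mean
field games. Suppose that the expected one-step cost of each state is
continuous and that the social cost always has a unique minimizer. Then the
finite horizon problem has a solution. If their monotonicity inequality also
holds, even with constant zero, then this solution is unique and a stationary
solution exists. Strict monotonicity makes the stationary distribution,
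strategy and critical value unique. Adding their strict concavity condition
makes the cost vector unique up to a constant. The new step is a one-line a
priori bound, obtained by testing monotonicity at a vertex of the simplex. Two
examples show that corrections are needed. The original stationary existence
theorem, which does not assume monotonicity, is false for a two-state game with
quadratic costs. Also, continuity of the total social cost cannot replace
continuity of the cost of each state.
\end{abstract}

\end{frontmatter}

\section{Introduction}

Mean field games (MFGs) go back to Lasry and Lions \cite{LL} and to Huang,
Malham\'e and Caines \cite{HMC}. They model large populations of identical
agents who interact through their distribution. Gomes, Mohr and Souza
\cite{GMS} formulated the version with discrete time and finitely many states,
which Hadikhanloo and Silva \cite{HS} call finite MFGs. In these two works, and
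in recent ones such as \cite{ABS}, the agents compete.

Niu, Huang, Ren, Yao and Zhang \cite{Niu} let the agents of all states choose
their transitions jointly, so as to minimize the average cost. The main result
of \cite{Niu} has four parts: existence and uniqueness in the finite horizon
(Theorems 4.1 and 4.2), and existence and uniqueness of stationary solutions
(Theorems 5.1 and 5.2). The proofs follow \cite{GMS}, with Brouwer's theorem
for existence and the Lasry--Lions monotonicity argument for uniqueness.

The difficult part is stationary existence, which needs a bound on the cost
differences between states. In a competitive game, one state can copy the
strategy of another, and this gives the bound \cite[Proposition 5]{GMS}. A
social optimum, however, may sacrifice a thinly populated state for the benefit
of the others. The copying argument is adapted in \cite[Lemma 5.1]{Niu} by means
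of a Lipschitz estimate. The resulting constant is of order $1/\min_i m_i$,
where $m$ is the distribution, so it does not support a fixed point argument on
the whole simplex.

We obtain the bound in another way, from the monotonicity that \cite{Niu}
already assumes for uniqueness. This removes the copying of strategies, the
Lipschitz estimate, the lower bound on the masses and the quotient space, along
with assumptions (A5) and (A6) of \cite{Niu}. We have not found this argument
in the literature. The other ideas are known. We use Brouwer's theorem as in
\cite[Theorems 3 and 5]{GMS}. Our uniqueness proof is the Lasry--Lions argument
of \cite[Proposition 7]{GMS} and \cite{Niu}, reduced to one inequality and its
equality case, which serve both horizons. That inequality expresses the
monotonicity of the MFG operator, a viewpoint used for example in \cite{GS}. The
idea of using a unique minimizer in place of strict monotonicity appears in
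\cite[Remark 3.1]{HS}.

Suppose that the social cost always has a unique minimizer. Our results are the
following.

(1) If the expected one-step cost of each state is continuous, the finite
horizon problem has a solution. If monotonicity also holds, there is a
stationary solution.

(2) Under monotonicity, the finite horizon problem has at most one solution.
Under strict monotonicity, the stationary distribution, strategy and critical
value are unique. If strict concavity also holds, so is the cost vector, up to a
constant. These statements contain both uniqueness theorems of \cite{Niu} at
full strength.

(3) The two existence theorems of \cite{Niu} cannot be proved exactly as
printed. Theorem 4.1 there needs the continuity of each state's cost, which its
proof uses but its statement omits. Theorem 5.1 there is false even for
polynomial costs. Without monotonicity, but with the continuity in (1), we show
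that the stationary cost equation can still be solved outside a set of states of
arbitrarily small mass.

Section 2 sets up the model, and Section 3 treats the optimal strategy. Sections
4 and 5 treat the finite horizon and the stationary problem. The counterexamples
are in Section 6, and Section 7 concludes. Our theorems carry the same numbers
as their counterparts in \cite{Niu}. The labels (A1)--(A7) always refer to that
paper, and ours are (B1)--(B5).

\section{The social optimum problem of finite MFGs}

The states are $1,\dots,s$. Let $\PP\subset\RR^s$ be the probability simplex,
$e_i$ its vertices, and $\one=(1,\dots,1)$. A strategy is a stochastic matrix
$P\in\PP^s$, and it carries a distribution $m\in\PP$ to $mP$. A move from $i$
to $j$ costs $c_{ij}(m,P)$. Given a vector $U\in\RR^s$ of future costs, the
expected one-step cost of state $i$ and the social cost are
\[
\ell_i(m,P)=\sum_j c_{ij}(m,P)P_{ij},\qquad
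H(m,P,U)=m\cdot\bigl(\ell(m,P)+PU\bigr).
\]
A strategy is \emph{optimal} for $(m,U)$ if it minimizes $H(m,\cdot,U)$ over
$\PP^s$.

\medskip\noindent\textbf{Definition 2.1.} (P1) Let $N\ge1$, $\tilde m\in\PP$ and
$G\in\RR^s$. A solution of the finite horizon problem is a sequence
$(m^n,U^n)_{0\le n\le N}$ with $m^0=\tilde m$, $U^N=G$ and
\begin{equation}\label{sys}
m^{n+1}=m^nP^n,\qquad U^n=\ell(m^n,P^n)+P^nU^{n+1}\qquad(0\le n<N),
\end{equation}
where each $P^n$ is optimal for $(m^n,U^{n+1})$.

\medskip
The only outside result needed for our theorems is Brouwer's: a continuous map
of a nonempty compact convex subset of a Euclidean space into itself has a fixed
point.

\section{Properties of the optimal strategy}

We use the following two assumptions.

\medskip\noindent\textbf{(B1)} Each $\ell_i$ is continuous on $\PP\times\PP^s$.

\medskip\noindent\textbf{(B2)} Every $(m,U)\in\PP\times\RR^s$ has exactly one
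optimal strategy $\hP(m,U)$.

\medskip
Assumption (B2) is (A3), and (B1) corresponds to \cite[Assumption 5]{GMS}.
Assumption (A2) asks only that $H$ be continuous. The existence proofs in
\cite{Niu} use the continuity of the individual costs as well, and Example 1
shows that this cannot be avoided.

Under (B2), write $\hP=\hP(m,U)$ and put
\[
\Gamma_m(U)=\ell(m,\hP)+\hP U,\qquad \Theta_U(m)=m\hP,\qquad
\Phi_m(U)=m\cdot\Gamma_m(U).
\]
Thus $\Phi_m(U)=\min_P H(m,P,U)$, and \eqref{sys} reads
$m^{n+1}=\Theta_{U^{n+1}}(m^n)$, $U^n=\Gamma_{m^n}(U^{n+1})$.

\subsection{Existence and uniqueness of the optimal strategy}

The next criterion contains the one given in \cite{Niu} under (A1). It is not
used later. The proof is the midpoint case of the first proof given there.

\medskip\noindent\textbf{Theorem 3.1.} Fix $(m,U)$. If each $c_{ij}(m,\cdot)$ is
continuous, an optimal strategy exists. It is unique if, in addition, each
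$c_{ij}(m,\cdot)$ is convex and
\[
E(P,Q):=\sum_{i,j}m_i\bigl(c_{ij}(m,P)-c_{ij}(m,Q)\bigr)(P_{ij}-Q_{ij})>0
\quad\text{for }P\ne Q.
\]

\noindent\textbf{Proof.} Existence follows from compactness. Convexity and the
identity $(a+b)(x+y)=2(ax+by)-(a-b)(x-y)$ give
\[
H\bigl(m,\tfrac{P+Q}2,U\bigr)\le
\tfrac12H(m,P,U)+\tfrac12H(m,Q,U)-\tfrac14E(P,Q).
\]
So two different strategies cannot both be optimal. $\hfill\square$

\subsection{Continuity of the optimal strategy}

\noindent\textbf{Theorem 3.2.} Under (B1) and (B2), the maps $\hP$, $\Gamma$ and
$\Theta$ are continuous in $(m,U)$.

\medskip\noindent\textbf{Proof.} We recall the standard argument. Let
$(m_k,U_k)\to(m,U)$. Since $H$ is continuous, every limit point of
$\hP(m_k,U_k)$ is optimal for $(m,U)$, and so equals $\hP(m,U)$. As $\PP^s$ is
compact, $\hP$ is continuous. By (B1), so are $\Gamma$ and $\Theta$.
$\hfill\square$

\section{Solutions with initial-terminal values}

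\subsection{Existence}

\noindent\textbf{Theorem 4.1.} Under (B1) and (B2), problem (P1) has a solution
for all $N$, $\tilde m$ and $G$.

\medskip\noindent\textbf{Proof.} Given any strategies $(P^n)_{n<N}$, use
\eqref{sys} to compute $m^n$ forward from $\tilde m$ and then $U^n$ backward
from $G$. The map $(P^n)_{n<N}\mapsto(\hP(m^n,U^{n+1}))_{n<N}$ sends
$(\PP^s)^N$ continuously into itself. A fixed point yields a solution.
$\hfill\square$

\subsection{Uniqueness}

For $m,\mu\in\PP$ and $U,V\in\RR^s$, let
\[
D=D(m,U;\mu,V)=m\cdot\bigl(\Gamma_m(V)-\Gamma_\mu(V)\bigr)
+\mu\cdot\bigl(\Gamma_\mu(U)-\Gamma_m(U)\bigr).
\]
Assumption (A4) requires $D\ge\gamma\|m-\mu\|^2$ with $\gamma>0$. Here we need
only the case $\gamma=0$, which we call monotonicity.

\medskip\noindent\textbf{(B3)} $D\ge0$ for all $m,\mu,U,V$.

\medskip\noindent\textbf{Lemma 4.1.} Under (B2) and (B3), for all $m,\mu,U,V$,
\begin{equation}\label{mono}
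(m-\mu)\cdot\bigl(\Gamma_m(U)-\Gamma_\mu(V)\bigr)\ \ge\
\bigl(\Theta_U(m)-\Theta_V(\mu)\bigr)\cdot(U-V).
\end{equation}
If equality holds, then $D=0$ and $\hP(m,U)=\hP(m,V)$.

\medskip\noindent\textbf{Proof.} Trying the strategy $\hP(m,U)$ in the problem
for $(m,V)$ gives
\begin{equation}\label{try}
m\cdot\Gamma_m(V)\ \le\ m\cdot\Gamma_m(U)-\Theta_U(m)\cdot(U-V).
\end{equation}
By (B2), equality holds exactly when $\hP(m,U)=\hP(m,V)$. Subtract
$m\cdot\Gamma_\mu(V)$ from both sides, and add the same inequality with $(m,U)$
and $(\mu,V)$ exchanged. The result says that $D$ is at most the left side of
\eqref{mono} minus its right side. Since $D\ge0$, this proves \eqref{mono}, and
equality in \eqref{mono} forces $D=0$ and equality in \eqref{try}.
$\hfill\square$

\medskip\noindent\textbf{Theorem 4.2.} Under (B2) and (B3), problem (P1) has at
most one solution.

\medskip\noindent\textbf{Proof.} Let $(m^n,U^n)$ and $(\mu^n,V^n)$ be solutions,
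and put $a_n=(m^n-\mu^n)\cdot(U^n-V^n)$. For the pairs $(m^n,U^{n+1})$ and
$(\mu^n,V^{n+1})$, inequality \eqref{mono} reads $a_n\ge a_{n+1}$. But
$a_0=a_N=0$, so equality holds at every step, and
$\hP(m^n,U^{n+1})=\hP(m^n,V^{n+1})$. Hence, if $m^n=\mu^n$, the two solutions
use the same strategy at time $n$, and $m^{n+1}=\mu^{n+1}$. By induction from
$m^0=\mu^0$, all distributions and strategies agree. The backward equation in
\eqref{sys} then gives $U^n=V^n$ for all $n$. $\hfill\square$

\section{Stationary solutions}

\noindent\textbf{Definition 5.1.} Under (B2), a pair $(m,U)\in\PP\times\RR^s$ is
a stationary solution with critical value $\lambda\in\RR$ if
\begin{equation}\label{stat}
m=\Theta_U(m),\qquad U+\lambda\one=\Gamma_m(U).
\end{equation}

\subsection{The critical value}

Let $P=\hP(m,U)$ be the strategy of a stationary solution. Take the inner
product of the second equation in \eqref{stat} with $m$, and use $mP=m$. As in
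\cite{GMS,Niu}, this gives
\begin{equation}\label{crit}
\lambda=m\cdot\ell(m,P).
\end{equation}

\subsection{Existence of stationary solutions}

Under (B1), fix $M>0$ with $|\ell_i|\le M$ for all $i$. Write
$\underline U=\min_jU_j$. Each entry of $PU$ is an average of entries of $U$,
and one available strategy sends every agent to a state where $U$ is smallest.
These two facts give, for all $m$, $U$ and $i$,
\begin{equation}\label{easy}
\Gamma_m(U)_i\ge\underline U-M,\qquad \Phi_m(U)\le\underline U+M.
\end{equation}
The second bound controls only the average of the individual costs.
Monotonicity turns it into a bound for every state, including the empty ones.

\medskip\noindent\textbf{Lemma 5.1.} Under (B1)--(B3),
$\Gamma_m(U)_i\le\underline U+3M$ for all $m$, $U$ and $i$.

\medskip\noindent\textbf{Proof.} Apply (B3) with $V=U$ and $\mu=e_i$, and then
\eqref{easy}:
\[
\Gamma_m(U)_i\le\Phi_m(U)+\Phi_{e_i}(U)-m\cdot\Gamma_{e_i}(U)
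\le2(\underline U+M)-(\underline U-M).\qquad\square
\]

\noindent\textbf{Theorem 5.1.} Under (B1)--(B3), a stationary solution exists.

\medskip\noindent\textbf{Proof.} By Theorem 3.2, \eqref{easy} and Lemma 5.1, the
map
\begin{equation}\label{map}
(m,U)\mapsto\bigl(\Theta_U(m),\ \Gamma_m(U)-\underline U\,\one\bigr)
\end{equation}
sends $\PP\times[-M,3M]^s$ continuously into itself. A fixed point satisfies
\eqref{stat} with $\lambda=\underline U$. $\hfill\square$

\medskip
The normalization in \eqref{map} is of the kind used in relative value iteration
\cite{White}. Example 2 shows that (B3) cannot be dropped from Theorem 5.1.
Without it, the following weaker statement remains true.

\medskip\noindent\textbf{Proposition 5.1.} Assume (B1) and (B2), and let
$\delta>0$. There are $m$, $U$ and $\lambda$ such that $m=\Theta_U(m)$ and the
states with $U_i+\lambda\ne\Gamma_m(U)_i$ have total $m$-mass at most $\delta$.

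\medskip\noindent\textbf{Proof.} Let $K=2M/\delta$. Replace each entry of the
second component of \eqref{map} by its minimum with $K$. The new map sends
$\PP\times[-M,K]^s$ continuously into itself. Take a fixed point, and put
$\lambda=\underline U$ and $x_i=\Gamma_m(U)_i-\lambda+M$. By \eqref{easy},
$x_i\ge0$ and $m\cdot x\le2M$. The cost equation fails only where $x_i>K+M$, and
these states have mass at most $2M/(K+M)\le\delta$. $\hfill\square$

\subsection{Uniqueness of stationary solutions}

We use qualitative forms of strict monotonicity and strict concavity.

\medskip\noindent\textbf{(B4)} $D>0$ whenever $m\ne\mu$.

\medskip\noindent\textbf{(B5)} Inequality \eqref{try} is strict whenever
$U-V\notin\RR\one$.

\medskip
Assumption (A4) implies (B4). In turn (B4) implies (B3), because $D=0$ when
$m=\mu$. Assumption (A7) says that the gap in \eqref{try} is at least
$\eta\operatorname{dist}(U-V,\RR\one)^2$ with $\eta>0$, so it implies (B5).

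\medskip\noindent\textbf{Theorem 5.2.} Under (B2) and (B4), any two stationary
solutions $(m,U)$ and $(\mu,V)$ have the same distribution, strategy and
critical value. If (B5) also holds, then $U-V\in\RR\one$.

\medskip\noindent\textbf{Proof.} Since $(m-\mu)\cdot\one=0$, both sides of
\eqref{mono} equal $(m-\mu)\cdot(U-V)$. By Lemma 4.1, $D=0$ and
$\hP(m,U)=\hP(m,V)$. Thus $m=\mu$ by (B4), the strategies agree, and so do the
critical values by \eqref{crit}. Finally, \eqref{try} is an equality, so (B5)
gives $U-V\in\RR\one$. $\hfill\square$

\section{Examples}

Example 1 shows that our assumptions can hold together, and that (B1) cannot be
weakened to (A2). Example 2 disproves \cite[Theorem 5.1]{Niu}.

\subsection{Example 1}

Let $P_k$ denote the $k$-th row of $P$, and let $f:\PP\to\RR^s$. With the
convention $0\ln0=0$, take
\[
c_{ij}(m,P)=f_i(m)+\ln P_{ij}+\sum_{k,l}\|P_k-P_l\|^2 .
\]
The strictly convex function $p\mapsto\sum_jp_j(\ln p_j+U_j)$ on $\PP$ has
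minimizer $\sigma(U)$ and minimum $\varphi(U)$, where
\[
\sigma(U)_j=\frac{e^{-U_j}}{\sum_ke^{-U_k}},\qquad
\varphi(U)=-\ln\sum_ke^{-U_k}.
\]
The last term of $c_{ij}$ vanishes exactly when all rows agree. So for every $m$
the unique optimal strategy has all rows equal to $\sigma(U)$, and
\begin{gather*}
\Theta_U(m)=\sigma(U),\qquad \Gamma_m(U)=f(m)+\varphi(U)\one,\\
D=(m-\mu)\cdot\bigl(f(m)-f(\mu)\bigr).
\end{gather*}
Since $\sigma(U)=\sigma(V)$ exactly when $U-V\in\RR\one$, (B5) holds. For
$f(m)=m$, all of (B1)--(B5) hold.

Now let $s=2$ and $f(m)=g(m_2)\,(-m_2,m_1)$, where $g(x)=x-1$ for $x\le\frac12$
and $g(x)=x$ for $x>\frac12$. Then $m\cdot f(m)=0$, so $H$ is continuous.
Moreover,
\[
D=(m_2-\mu_2)\bigl(g(m_2)-g(\mu_2)\bigr)\ge\tfrac12\|m-\mu\|^2 .
\]
Hence (A2), (A3) and (A4) hold. In a solution of (P1) with $N=2$, the
distribution $m=m^1$ satisfies $m=\sigma(f(m))$. So does the distribution of a
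stationary solution. This equation reads
\[
m_2=\frac1{1+e^{g(m_2)}}.
\]
Its right side is above $\frac12$ when $m_2\le\frac12$, and below $\frac12$ when
$m_2>\frac12$. Therefore neither problem has a solution.

\subsection{Example 2}

Let $s=2$, write $p=P_{12}$ and $q=P_{21}$, and for $j=1,2$ take
\[
c_{1j}(m,P)=\tfrac12(p^2+q^2),\qquad c_{2j}(m,P)=1+\tfrac12(p^2+q^2).
\]
These costs are polynomials, so (B1), (A2) and the $C^1$ condition (A5) hold.
Assumption (A6) bounds a weighted average of differences of costs, and it holds
because $0\le c_{ij}\le2$. With $w=U_2-U_1$,
\[
H(m,P,U)=m\cdot U+m_2+(m_1p-m_2q)\,w+\tfrac12(p^2+q^2).
\]
For every $(m,U)$ the minimizer is unique: $p$ and $q$ are the points of $[0,1]$
nearest to $-m_1w$ and $m_2w$, respectively. So (A3) holds too, and all the
hypotheses of \cite[Theorem 5.1]{Niu} are satisfied.

Suppose that $(m,U)$ is stationary. The equation $m=mP$ means $m_1p=m_2q$. If
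$p>0$, then $m_1>0$ and $w<0$, so $q=0$, a contradiction. In the same way $q>0$
is impossible. Thus $P$ is the identity matrix, and the cost equations become
\[
U_1+\lambda=U_1,\qquad U_2+\lambda=1+U_2 .
\]
They are incompatible, so there is no stationary solution.

\section{Conclusions}

When the one-step costs are continuous and the optimal strategy is unique,
existence and uniqueness for the social optimum rest on Brouwer's theorem and
two uses of monotonicity. Tested at a vertex of the simplex, monotonicity bounds
the individual costs and gives a stationary solution. Applied to two solutions,
it gives uniqueness in the finite horizon and, under (B4) and (B5), uniqueness
of the stationary solution up to a constant. In particular, once (A2) is read as
(B1), the combined assumptions of \cite{Niu} do yield existence and uniqueness
in both horizons, and (A5) and (A6) are not needed. These two assumptions cannot
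take the place of monotonicity in the stationary existence theorem.

\begin{thebibliography}{9}

\bibitem{LL} J.-M. Lasry, P.-L. Lions, Mean field games, Jpn. J. Math. 2 (2007)
229--260.

\bibitem{HMC} M. Huang, R. P. Malham\'e, P. E. Caines, Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle, Commun. Inf. Syst. 6 (2006) 221--252.

\bibitem{GMS} D. A. Gomes, J. Mohr, R. R. Souza, Discrete time, finite state
space mean field games, J. Math. Pures Appl. 93 (2010) 308--328. Statement
numbers refer to arXiv:0903.1620.

\bibitem{HS} S. Hadikhanloo, F. J. Silva, Finite mean field games: fictitious
play and convergence to a first order continuous mean field game, J. Math. Pures
Appl. 132 (2019) 369--397. Statement numbers refer to arXiv:1805.05940.

\bibitem{ABS} U. Ayd{\i}n, T. Ba\c{s}ar, N. Saldi, Monotone inclusion approach
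to weakly monotone discrete-time finite-horizon mean-field games,
arXiv:2608.15079 (2026).

\bibitem{Niu} Z. Niu, S. Huang, L. Ren, W. Yao, X. Zhang, Social optimum of
finite mean field games: existence and uniqueness of equilibrium solutions in
the finite horizon and stationary solutions in the infinite horizon,
arXiv:2408.04291 (2024).

\bibitem{GS} D. Gomes, J. Sa\'ude, Monotone numerical methods for finite-state
mean-field games, arXiv:1705.00174 (2017).

\bibitem{White} D. J. White, Dynamic programming, Markov chains, and the method
of successive approximations, J. Math. Anal. Appl. 6 (1963) 373--376.

\end{thebibliography}
\end{document}
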